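# The Relevance Vector Machine Is Consistent and Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) was introduced as a sparser alternative to the support vector machine. It tunes one hyperparameter per observation by maximizing the marginal likelihood, and whether the result is consistent, or sparse in large samples, has remained unresolved. We answer both questions for regression with a Gaussian kernel of any fixed width on $[0,1]^d$, with unconstrained prior variances and a learned noise variance. For every bounded regression function, and under heteroscedastic noise, every local maximum at least as good as the empty model is consistent and has $O((n/\log n)^{d/(d+1)})$ relevance vectors. For targets of Hölder smoothness $s$, a global maximum has squared error $n^{-2s/(2s+d+1)}$ and uses $n^{d/(2s+d+1)}$ relevance vectors, up to logarithmic factors. Both exponents are exact in the worst case. For analytic targets, the rate is nearly parametric and the number of relevance vectors is polylogarithmic.

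## 1 Introduction

Maximizing the marginal likelihood, or *evidence*, is a standard way to choose a few hyperparameters [1]. The *relevance vector machine* [2] uses it to choose more hyperparameters than there are observations. It places a kernel at each of the $n$ inputs, gives each coefficient its own prior variance, and maximizes the evidence over all of these and the noise variance. In experiments, most prior variances go to zero and the few surviving kernels predict well. For the support vector machine, the corresponding theory is long established: it is universally consistent [3], but on noisy data its number of support vectors grows linearly in $n$ [4]. To our knowledge, neither consistency nor a sublinear bound on the number of relevance vectors has been proved for the RVM.

There are reasons to doubt both. With orthogonal basis functions and known noise variance, evidence maximization keeps every function whose least squares coefficient exceeds one standard error [5]. It therefore keeps about 32% of them on pure Gaussian noise. The RVM can also interpolate any labels, so the learned noise variance might collapse to zero.

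Existing analyses leave these possibilities open. Wipf and Rao [6] show that local optima are attained with at most $n$ nonzero coefficients, which says almost nothing when there are $n+1$ basis functions. Wipf and Nagarajan [7] express the method as reweighted $\ell_1$ regression. Aravkin et al. [8] study its mean squared error in linear models of fixed dimension. Xiao and Slock [9] recently characterized its stationary points for large design matrices with independent Gaussian entries. A kernel design is very different, since its columns are nearly dependent.

We show that this near dependence prevents overfitting and forces sparsity. Our consistency theorem covers every stationary point that an ascent method can reach from the empty model, and our sparsity theorem covers every such local maximum. For global maxima, we determine the worst-case exponents of both the error and the number of relevance vectors. The closest result we know in spirit is that of Polyanskiy and Wu [10], who bound the support of the nonparametric maximum likelihood estimator in one-dimensional mixtures. They count zeros in the first-order conditions of a convex problem. Our problem is nonconvex and multivariate, and our count comes from the second-order conditions.

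## 2 Evidence Maximization

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid, with $X_i\sim P$ on $[0,1]^d$ and $Y_i=f(X_i)+\varepsilon_i$. Write $y$ and $\varepsilon$ for the vectors of labels and errors. Fix a width $\ell>0$ and set
$$
k(x,x')=e^{-|x-x'|^2/(2\ell^2)},\qquad \phi_0=1,\qquad \phi_j=k(\cdot,X_j)\quad(1\le j\le n).
$$
Inside matrix products and the Euclidean norm $|\cdot|$, a function stands for its vector of values at $X_1,\dots,X_n$. Let $\Phi$ be the matrix with columns $\phi_0,\dots,\phi_n$.

The RVM models the labels as $\sum_j w_j\phi_j$ plus $\mathcal N(0,\sigma^2)$ noise, with independent priors $w_j\sim\mathcal N(0,\sigma^2\gamma_j)$ and $\gamma\in[0,\infty)^{n+1}$. The precisions used in [2] are $\alpha_j=1/(\sigma^2\gamma_j)$. Put
$$
M=I+\sum_j\gamma_j\phi_j\phi_j^\top,\qquad Q(\gamma)=y^\top M^{-1}y,\qquad L(\gamma)=\log\det M .
$$
Minus twice the log evidence is $n\log(2\pi\sigma^2)+L+Q/\sigma^2$. The best noise variance is $\sigma_\gamma^2=Q/n$. Substituting it leaves, up to a constant,
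$$
J(\gamma)=n\log\frac{Q(\gamma)}{n}+L(\gamma).
$$
Local and global maxima of the evidence in $(\gamma,\sigma^2)$ correspond to local and global minimizers of $J$.

**Definition 1.** Let $q=\Phi^\top M^{-1}y$ and $A=\Phi^\top M^{-1}\Phi$. The *RVM predictor* is the posterior mean $f_\gamma=\sum_j\gamma_jq_j\phi_j$. Its number of *relevance vectors* is $N(\gamma)=\#\{j\ge1:\gamma_j>0\}$. A point $\gamma$ is *stationary* if $\partial_jJ(\gamma)\ge0$ for all $j$, with equality whenever $\gamma_j>0$.

Direct calculation, as in [5], gives
$$
y-f_\gamma=M^{-1}y,\qquad Q=|y-f_\gamma|^2+\sum_j\gamma_jq_j^2\le|y|^2, \tag{1}
$$
$$
\partial_jJ=A_{jj}-\frac{q_j^2}{\sigma_\gamma^2},\qquad 
\partial_i\partial_jJ=\frac{2q_iq_jA_{ij}}{\sigma_\gamma^2}-A_{ij}^2-\frac{q_i^2q_j^2}{n\sigma_\gamma^4}. \tag{2}
$$

Algorithms such as that of Tipping and Faul [11] increase the evidence at each step, but need not find its global maximum. We therefore study the whole sublevel set
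$$
\Gamma_n=\{\gamma:J(\gamma)\le an\},
$$
where $a$ is an arbitrary constant. We have $J(0)=n\log(|y|^2/n)$. If $a>\log\mathbb EY_1^2$, then with probability tending to one, $\Gamma_n$ contains every point at least as good as the empty model.

## 3 Consistency and Sparsity

The results rest on estimates for three quantities.

- **Occam factor.** If $t$ prior variances exceed $n^{Ct^{1/d}}$, then $L$ is at least of order $t^{1+1/d}\log n$. Kernels with smaller variances contribute only a Gaussian times a polynomial of controlled degree, up to a negligible error.
- **Misfit.** A choice of $t$ kernels can absorb only $O(t\log n)$ of the squared noise. Making $Q$ very small by interpolating costs more in $L$ than it saves.
- **Curvature.** At a local minimizer, a signed correlation matrix $R$ formed from $A$ on the relevance vectors satisfies $R\circ R\preceq2R$, where $\circ$ is the entrywise product. This bounds the smallest eigenvalue of $R$ in terms of pairwise correlations alone. A large set of Gaussian kernels is too ill-conditioned to meet that bound.

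**Assumptions.** For some $B<\infty$:

- (A) $P$ has a density bounded by $B$.
- (B) $f$ is measurable and $|f|\le B$.
- (C) Given $X_1$, the error $\varepsilon_1$ has a density bounded by $B$, and $\mathbb E[e^{t\varepsilon_1}\mid X_1]\le e^{B^2t^2/2}$ for all real $t$.

The design density may vanish on large sets, and the noise may be non-Gaussian and heteroscedastic. Let $[g]$ denote $g$ clipped to $[-B,B]$. As is usual in nonparametric least squares [12], we measure the error by
$$
\mathcal R(\gamma)=\|[f_\gamma]-f\|_{L^2(P)}^2 .
$$
Since $B$ can be enlarged, convergence of $\mathcal R$ also gives convergence of the unclipped predictor in $P$-measure. Both theorems below are proved in Appendix A.

**Theorem 1 (Consistency and sparsity).** *Assume (A)–(C).*

1. *For every $\eta>0$, with probability tending to one, every stationary $\gamma\in\Gamma_n$ satisfies $\mathcal R(\gamma)\le\eta$ and $|\sigma_\gamma^2-\mathbb E\varepsilon_1^2|\le\eta$.*
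2. *There is $C=C(d,\ell,B,a)$ such that, with probability at least $1-C/n$, every local minimizer $\gamma\in\Gamma_n$ of $J$ satisfies*
$$
N(\gamma)\le C\,(n/\log n)^{d/(d+1)} .
$$

At a global optimum, the RVM also adapts to the smoothness of $f$, even though the width is fixed.

**Theorem 2 (Rates).** *Assume (A)–(C). For $s>0$, put $\rho_n=(n/\log n)^{1/(2s+d+1)}$. Each statement below holds with probability at least $1-C/n$. On that event $J$ attains its minimum, and the statement applies to every minimizer $\hat\gamma$.*

1. *If $f$ lies in the unit ball of the Hölder space $C^s([0,1]^d)$, then*
$$
\mathcal R(\hat\gamma)\le C\rho_n^{-2s},\qquad N(\hat\gamma)\le C\rho_n^{d}.
$$
2. *If $f$ is analytic in a neighbourhood of $[0,1]^d$, then $\mathcal R(\hat\gamma)\le(\log n)^C/n$ and $N(\hat\gamma)\le(\log n)^C$.*
3. *Let $P$ be uniform and the noise standard normal. For each large $n$, and for each of the following inequalities, there is a deterministic $f$ in the unit ball of $C^s$ for which it holds:*
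$$
\mathcal R(\hat\gamma)\ge c\rho_n^{-2s}(\log n)^{-2s/d},\qquad N(\hat\gamma)\ge c\rho_n^d/\log n .
$$

*The constants depend on $d,\ell,B,s$, and in part 2 on $f$.*

Taking $s$ small in part 3 shows that the exponent $d/(d+1)$ in Theorem 1 cannot be lowered.

## 4 Discussion and Conclusions

With a fixed Gaussian kernel, evidence maximization over $n+2$ hyperparameters needs no hyperprior, pruning threshold or lower bound on the noise variance. It is consistent, and it keeps a vanishing fraction of the data. It is not minimax, however. Its worst-case exponent is $2s/(2s+d+1)$, whereas the optimal one is $2s/(2s+d)$ [13]. The reason is that resolving polynomials of degree $r$ takes about $r^d$ coefficients, while the Occam factor charges about $r^{d+1}$.

The width cannot simply be added to the unconstrained hyperparameters. Take $f=0$ and standard normal noise, and set $\gamma_0=0$ and $\gamma_j=tY_j^2$. Letting $\ell\to0$ and then $t\to\infty$ gives $J\to\sum_j\log Y_j^2$, and $\mathbb E\log Y_1^2<-1.27$. By (1) and $L\ge0$, any pair $(\ell,\gamma)$ within $o(n)$ of the joint infimum eventually has mean squared training error below $0.29$, although the noise variance is $1$.

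Several questions remain. We have not tracked how the constants depend on $d$ and $\ell$, and the rates in Theorem 2 are proved only for global optima. The proofs do not cover classification, singular designs or kernels of finite smoothness.

## A Appendix

Throughout, $n$ is large, and the positive constants $c,C$ may change between occurrences. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$, $\mathcal H$ for the reproducing kernel Hilbert space of $k$, and $K=(k(X_i,X_j))_{i,j}$. For an index set $S$, $\Phi_S$ consists of the corresponding columns, and $K_S,A_S$ are principal submatrices.

For an integer $1\le r\le n$, let $\mu_r$ be the least integer with $\mu_r\log\mu_r\ge r\log n$, and put $\Delta_r=\mu_r^d\log n$. Then $\mu_r$ is nondecreasing and
$$
r\le\mu_r\le Cr\log n,\qquad \mu_r\le\lceil r/b\rceil\ \text{ if } r\ge n^b,\qquad (\kappa\mu_r)^{-\kappa\mu_r}\le n^{-\kappa r}, \tag{3}
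$$
for $0<b\le1$ and $\kappa\ge1$.

### A.1 Kernel estimates

Let $\mathcal P_m$ be the space of functions $e^{-|x|^2/(2\ell^2)}p(x)$, where $p$ is a polynomial of total degree less than $m$. Its dimension is at most $m^d$. The first lemma is standard; see [14] for related bounds.

**Lemma 1.** *(a) There is $m_0$ such that, for $m\ge m_0$ and $j\ge1$, $\phi_j$ is within $m^{-m/2}$ of $\mathcal P_m$ in $\|\cdot\|_\infty$.*

*(b) If $m\ge1$ and $\deg p\le m$, then $\|e^{-|x|^2/(2\ell^2)}p\|_{\mathcal H}\le(Cm)^m\|p\|_\infty$.*

*Proof.* Expanding $e^{x\cdot x'/\ell^2}$ gives
$$
k(x,x')=\sum_\alpha\psi_\alpha(x)\psi_\alpha(x'),\qquad \psi_\alpha(x)=\frac{e^{-|x|^2/(2\ell^2)}x^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}} .
$$
On the cube, the terms with $|\alpha|\ge m$ sum to at most $(d/\ell^2)^m/m!$, which proves (a).

If $p=\sum_\alpha c_\alpha x^\alpha$, the same expansion bounds the norm in (b) by $\sum_\alpha|c_\alpha|\ell^{|\alpha|}\sqrt{\alpha!}$. Bernstein's growth inequality, applied in each coordinate, gives $|p|\le C^m\|p\|_\infty$ on the unit polydisc. Cauchy's estimate then gives $|c_\alpha|\le C^m\|p\|_\infty$, and (b) follows. ∎

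Log-determinants of Gaussian kernel matrices are also the main tool in [15]. We need a bound that holds for all subsets of the sample at once.

**Lemma 2.** *There is $C_1$ such that, with probability at least $1-1/n$, for all $S\subseteq\{1,\dots,n\}$ and all $\gamma$,*
$$
L(\gamma)\ge\sum_{j\in S}\log\gamma_j-C_1|S|^{1+1/d}\log n, \tag{4}
$$
$$
\det A_S\ge e^{-L(\gamma)}\,n^{-C_1|S|^{1+1/d}} . \tag{5}
$$

*Proof.* The Remez inequality of [16] states that, for $\deg p\le m$ and measurable $E\subseteq[0,1]^d$ of positive volume,
$$
\|p\|_\infty\le(4d/\operatorname{vol}E)^m\sup_E|p| .
$$
Thus $\|p\|_\infty=1$ implies $P(|p|^{1/m}\le u)\le4dBu$.

Fix $S$, relabel it as $\{1,\dots,t\}$, and put $m=\lceil dt^{1/d}\rceil$. Then $\det K_S=\prod_{j\le t}\pi_j$, where the Cholesky pivots are
$$
\pi_j=\sup\{g(X_j)^2:\ \|g\|_{\mathcal H}\le1,\ g(X_i)=0\text{ for }i<j\}.
$$
Condition on $X_1,\dots,X_{j-1}$. Since $\binom{m+d}{d}>t$, some polynomial $p$ with $\deg p\le m$ and $\|p\|_\infty=1$ vanishes at these points. By Lemma 1(b),
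$$
V_j:=Cm\,\pi_j^{1/(2m)}\ge|p(X_j)|^{1/m}.
$$
The conditional expectation of $V_j^{-1/2}$ is therefore at most $1+4dB$. Iterating and applying Markov's inequality,
$$
\mathbb P\Big(\prod_{j\le t}V_j\le n^{-8t}\Big)\le(1+4dB)^tn^{-4t}.
$$
There are at most $n^t$ sets of size $t$. Hence, with probability at least $1-1/n$, every $S$ has $\det K_S\ge n^{-C|S|^{1+1/d}}$. As $\Phi_S^\top\Phi_S\succeq K_S^2$, we get
$$
\det(\Phi_S^\top\Phi_S)\ge n^{-C_1|S|^{1+1/d}}.
$$

Now (4) follows from $\det M\ge\det(\Phi_S^\top\Phi_S)\prod_{j\in S}\gamma_j$. For (5), let the columns of $U$ be an orthonormal basis of the range of $\Phi_S$. Then
$$
\det A_S=\det(\Phi_S^\top\Phi_S)\det(U^\top M^{-1}U).
$$
The eigenvalues of $M^{-1}$ lie in $(0,1]$, so interlacing gives $\det(U^\top M^{-1}U)\ge\det M^{-1}$. ∎

### A.2 A small Occam factor prevents overfitting

Fix an integer $\kappa_0\ge\max(m_0,C_1+9)$, and put $\bar r=\lceil(10n)^{1/(d+1)}\rceil$. For $r\le\bar r$, let $\mathcal W_r$ be the family of spaces
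$$
W=\operatorname{span}\{\phi_j:j\in S\cup\{0\}\}+\mathcal P_{\kappa_0\mu_r},\qquad S\subseteq\{1,\dots,n\},\quad|S|<r^d .
$$
Each has dimension at most $C\mu_r^d$. By (3), $\Delta_{\bar r}=o(n)$.

We use two facts from [12, Theorems 9.4, 9.5 and 11.2].

- (F1) If $W$ has dimension $D\ge1$, then $\{[g]:g\in W\}$ is covered by $(C/\eta)^{CD}$ balls of radius $\eta\le1$, in $L^2$ of any probability measure.
- (F2) Let a class be bounded by $2B$, with $L^2$ covering numbers at most $\mathcal N(\cdot)$ under every probability measure. Let $\|\cdot\|_{n'}$ be the empirical $L^2$ norm on $n'$ iid points. The probability that some member has $\|h\|_{L^2(P)}>2\|h\|_{n'}+\eta$ is at most $3\mathcal N(c\eta)e^{-cn'\eta^2}$.

**Lemma 3.** *With probability at least $1-C/n$:*

*(a) $cn\le|\varepsilon|^2\le Cn$, and hence $|y|^2\le Cn$.*

*(b) For all $r\le\bar r$, $W\in\mathcal W_r$ and $g\in W$,*
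$$
|\varepsilon^\top(g-f)|\le C\sqrt{\Delta_r}\,|g-f|,\qquad n\|[g]-f\|^2_{L^2(P)}\le C(|g-f|^2+\Delta_r).
$$

*(c) The distance from $y$ to the span of any $n-1$ or fewer columns of $\Phi$ is at least $n^{-4}$.*

*Proof.* (a) By (C), $\mathbb E\varepsilon_1^2\ge c$ and $\mathbb E\varepsilon_1^4\le C$. Apply Chebyshev's inequality.

(b) Fix $r$ and $S$. For the first bound, condition on the inputs. The value vectors of $W$ and $f$ span a space of dimension $D\le C\mu_r^d$, whose unit sphere has a $\frac12$-net of size $5^D$. Apply the sub-Gaussian tail bound on this net.

For the second bound, condition on $(X_j)_{j\in S}$. This fixes $W$ and leaves at least $n/2$ iid inputs. Apply (F1) and (F2) to the functions $[g]-f$ with $\eta^2=C\Delta_r/n$, noting that clipping does not increase the pointwise error.

For large enough $C$, each bound fails with probability at most $n^{-5\mu_r^d}$. Take a union bound over the at most $(n+1)^{r^d}$ sets $S$, and then over $r$.

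(c) For each of the at most $n^2$ sets of $n-1$ columns, choose a unit vector $u$ orthogonal to them, depending only on the inputs. Some coordinate of $u$ has magnitude at least $n^{-1/2}$, so $u^\top y$ has conditional density at most $B\sqrt n$. The total failure probability is at most $2Bn^{-3/2}$. ∎

From now on, we work on the events of Lemmas 2 and 3.

**Lemma 4.** *If $r\le\bar r$ and $L(\gamma)\le r^{d+1}\log n$, then*
$$
|y-f_\gamma|^2-|\varepsilon|^2\ge c\,n\mathcal R(\gamma)-C\Delta_r, \tag{6}
$$
$$
\lambda_{\min}(M)\le1+n^{-5},\qquad \operatorname{tr}(I-M^{-1})\le C\mu_r^d . \tag{7}
$$

*Proof.* Let $S=\{j\ge1:\gamma_j>n^{(C_1+1)r}\}$. If $|S|\ge r^d$, applying (4) to a subset of size $r^d$ contradicts the hypothesis. So $S$ defines a space $W\in\mathcal W_r$. By Lemma 1(a) and (3), every $\sqrt{\gamma_j}\,\phi_j$ is within $n^{-4}$ of $W$ in $\|\cdot\|_\infty$.

Consequently, $u^\top(M-I)u\le n^{-5}$ for every unit vector $u$ orthogonal to the value vectors of $W$. Since $\dim W<n$, this gives the first part of (7). For the second, use $I-M^{-1}\preceq I$ on those value vectors and $I-M^{-1}\preceq M-I$ on their orthogonal complement.

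By (1), $\sum_j\gamma_jq_j^2\le Cn$. Cauchy–Schwarz therefore gives some $g\in W$ with $\|f_\gamma-g\|_\infty\le n^{-2}$. Put $E=|f_\gamma-f|^2$. Lemma 3 yields
$$
2|\varepsilon^\top(f_\gamma-f)|\le E/2+C\Delta_r,\qquad n\mathcal R(\gamma)\le C(E+\Delta_r).
$$
The left side of (6) equals $E-2\varepsilon^\top(f_\gamma-f)$, so (6) follows. ∎

### A.3 Excluding interpolation

**Lemma 5.** *Every $\gamma\in\Gamma_n$ satisfies $Q(\gamma)\ge cn$ and $L(\gamma)\le Cn$. Moreover, $J$ attains its minimum.*

*Proof.* We use an identity familiar from determinantal sampling [17]. For $S\subseteq\{0,\dots,n\}$, put $v_S=\det(\Phi_S^\top\Phi_S)\prod_{j\in S}\gamma_j$, with $v_\emptyset=1$. Cauchy–Binet gives
$$
\det M=\sum_Sv_S,\qquad \det(M-I)=\sum_{|S|=n}v_S,
$$
and $v_S=0$ for $|S|=n+1$. Adjoining $y$ as a further column gives
$$
Q\det M=\det(M+yy^\top)-\det M=\sum_Sv_S\operatorname{dist}(y,\operatorname{range}\Phi_S)^2 .
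$$
Let $\lambda=\lambda_{\min}(M)\ge1$. By Lemma 3(c),
$$
Q\ge n^{-8}\big(1-\det(I-M^{-1})\big)\ge n^{-8}/\lambda .
$$
Together with $J(\gamma)\le an$, this gives
$$
L(\gamma)-n\log\lambda\le an+9n\log n. \tag{8}
$$

Now rescale to $\gamma'=\gamma/\lambda$, whose matrix is $M'=I+(M-I)/\lambda\preceq2M/\lambda$. By (8),
$$
L(\gamma')\le10n\log n\le\bar r^{\,d+1}\log n .
$$
Applying (7) to $\gamma'$ gives $(\lambda-1)/\lambda\le n^{-5}$, so $\lambda\le2$.

Returning to (8), we find $L(\gamma)\le10n\log n$, so Lemma 4 applies to $\gamma$ itself. By (1) and (6),
$$
Q\ge|\varepsilon|^2-C\Delta_{\bar r}\ge cn .
$$
Hence $L=J-n\log(Q/n)\le Cn$.

Finally, $J(0)\le Cn$ and $\gamma_j\le e^{L(\gamma)}$ for all $j$. Applying the bound just proved with $a=C$ shows that $\{J\le J(0)\}$ is compact. Since $J$ is continuous, it attains its minimum. ∎

### A.4 Counting relevance vectors

The next lemma is related to Ball's eigenvalue bound for Euclidean distance matrices [18]. We give a direct proof.

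**Lemma 6.** *Let $R$ be a symmetric $p\times p$ matrix with unit diagonal and off-diagonal entries at most $1-\delta$, where $0<\delta\le1$. If $2R-R\circ R\succeq0$, then*
$$
\lambda_{\min}(R)\ge\frac1{8(h+1)^2},\qquad h=\lceil2\delta^{-2}\log(2p)\rceil .
$$

*Proof.* Put $Z=2R-R\circ R$, so that $Z_{ij}=1-(1-R_{ij})^2$. This matrix is positive semidefinite with unit diagonal. Its off-diagonal entries therefore lie in $[-1,1-\delta^2]$. Since $R_{ij}=1-\sqrt{1-Z_{ij}}$, the binomial series gives
$$
R=\sum_{t\ge1}c_tZ^{\circ t},\qquad c_t=\frac{\binom{2t}{t}}{(2t-1)4^t}\ge\frac1{4t^2},
$$
with absolute convergence. Each entrywise power $Z^{\circ t}$ is positive semidefinite by the Schur product theorem.

The polynomial $F(z)=z\big(\frac{1+z}{2}\big)^h$ has degree $h+1$, no constant term, and coefficients in $[0,1]$. Comparing coefficients,
$$
R\succeq\frac{(F(Z_{ij}))_{i,j}}{4(h+1)^2}.
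$$
The numerator has unit diagonal, and its other entries have magnitude at most $(1-\delta^2/2)^h\le1/(2p)$. By Gershgorin's theorem, it dominates $I/2$. ∎

**Lemma 7.** *If $\gamma$ is a local minimizer of $J$, $r\le\bar r$ and $L(\gamma)\le r^{d+1}\log n$, then $N(\gamma)\le C\mu_r^d$.*

*Proof.* Let $T=\{j\ge1:\gamma_j>0\}$. For $j\in T$, stationarity gives $q_j=s_j\sigma_\gamma\sqrt{A_{jj}}$ with $s_j=\pm1$. Also $0<A_{jj}\le n$. Define the correlation matrix
$$
R_{ij}=\frac{s_is_jA_{ij}}{\sqrt{A_{ii}A_{jj}}},\qquad i,j\in T .
$$
By (2),
$$
\frac{\partial_i\partial_jJ}{A_{ii}A_{jj}}=2R_{ij}-R_{ij}^2-\frac1n .
$$
The Hessian is positive semidefinite in the coordinates $T$, so $2R-R\circ R\succeq0$.

We first remove a few degenerate indices. Put $t=r^d$ and $\delta=n^{-(4+4C_1)r}$. By (5),
$$
\det A_S\ge n^{-(1+4C_1)rt}\qquad\text{for all }S\subseteq T\text{ with }|S|\le2t . \tag{9}
$$
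If $t$ indices had $A_{jj}<\delta$, Hadamard's inequality would give $\det A_S<\delta^t$ for the set they form. If $t$ disjoint pairs had $R_{ij}>1-\delta$, Fischer's inequality would give, for their union,
$$
\det A_S\le\prod_{\text{pairs}}A_{ii}A_{jj}(1-R_{ij}^2)<(2n^2\delta)^t .
$$
Both contradict (9). Delete all indices of the first kind, together with a maximal collection of disjoint pairs of the second kind. This leaves $T'$ with $|T'|\ge|T|-3t$, on which $A_{jj}\ge\delta$ and $R_{ij}\le1-\delta$ for $i\ne j$.

We may assume $T'$ is nonempty. Lemma 6 gives $\lambda_{\min}(R_{T'})\ge\delta^4/n^2$. Since $M^{-1}\preceq I$,
$$
\lambda_{\min}(\Phi_{T'}^\top\Phi_{T'})\ge\lambda_{\min}(A_{T'})\ge\delta^5/n^2. \tag{10}
$$
By (3), we can take $m=\kappa\mu_r$, with a constant integer $\kappa\ge m_0$, such that $n^2m^{-m}<\delta^5/n^2$. Suppose $|T'|>m^d$. Then the approximants in $\mathcal P_m$ to $(\phi_j)_{j\in T'}$ from Lemma 1(a) satisfy a linear relation with a unit coefficient vector $b$. It follows that $|\Phi_{T'}b|^2\le n^2m^{-m}$, contradicting (10). Hence $|T|\le3r^d+m^d\le C\mu_r^d$. ∎

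### A.5 Proof of Theorem 1

By Lemma 5, every $\gamma\in\Gamma_n$ has $L(\gamma)\le r^{d+1}\log n$ with $r=\lceil(Cn/\log n)^{1/(d+1)}\rceil\le\bar r$. By (3), $\mu_r\le Cr$. Lemma 7 now proves part 2.

For part 1, let $\gamma\in\Gamma_n$ be stationary and put $e=y-f_\gamma$. By (1) and (2), for every $j$,
$$
(e^\top\phi_j)^2=q_j^2\le\sigma_\gamma^2A_{jj}\le Cn,\qquad e^\top f_\gamma=\sum_j\gamma_jq_j^2\ge0 .
$$
For any $g=\sum_jb_j\phi_j$, we therefore have
$$
|y-g|^2\ge|e|^2+2e^\top(f_\gamma-g)\ge|e|^2-C\sqrt n\,\|b\|_1. \tag{11}
$$

The operator $\mathcal Th=\int k(\cdot,x)h(x)\,dP(x)$ is self-adjoint on $L^2(P)$. It is injective because the Gaussian has a positive Fourier transform, so its range is dense. Fix $h\in L^2(P)$ and take $b_0=0$, $b_j=h(X_j)/n$. Then $\|b\|_1$ is bounded in probability, and
$$
\mathbb E\|g-\mathcal Th\|_\infty^2\le\mathbb E\|g-\mathcal Th\|_{\mathcal H}^2\le\|h\|_{L^2(P)}^2/n .
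$$
By the law of large numbers, $(|y-g|^2-|\varepsilon|^2)/n\to\|\mathcal Th-f\|^2_{L^2(P)}$ in probability. Combining (6) and (11),
$$
c\mathcal R(\gamma)-o(1)\le\frac{|e|^2-|\varepsilon|^2}{n}\le\|\mathcal Th-f\|^2_{L^2(P)}+o_{\mathbb P}(1),
$$
with remainders that do not depend on $\gamma$. Since $h$ is arbitrary, $\mathcal R(\gamma)\to0$ and $|e|^2/n\to\mathbb E\varepsilon_1^2$ in probability, uniformly over stationary points of $\Gamma_n$.

Finally, stationarity gives $\sum_j\gamma_jq_j^2=\sigma_\gamma^2\operatorname{tr}(I-M^{-1})$. By (1) and (7), $|e|^2=\sigma_\gamma^2(n-o(n))$, which proves the claim about $\sigma_\gamma^2$. ∎

### A.6 Proof of Theorem 2

Take $a$ large enough that $0\in\Gamma_n$. By Lemma 5, minimizers exist and lie in $\Gamma_n$.

**An oracle inequality.** Suppose $r_0\le\bar r$ and $g_0\in\mathcal P_{r_0}$, with $\eta=\|f-g_0\|_\infty\le1$. Put $\Lambda=n\eta^2+r_0\Delta_{r_0}$. We claim that
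$$
n\mathcal R(\hat\gamma)+L(\hat\gamma)\le C\Lambda+C(\log n)^{d^2+d+1}. \tag{12}
$$

We compare $\hat\gamma$ with $\gamma^*=(0,t,\dots,t)$, whose matrix is $I+tK^2$. By Lemma 1(b), $\|g_0\|_{\mathcal H}\le n^{Cr_0}$. The value vector of $g_0$ equals $K^{1/2}u$ for some $u$ with $|u|\le\|g_0\|_{\mathcal H}$. Hence, for $t=n^{C'r_0}$ with $C'$ large,
$$
g_0^\top(I+tK^2)^{-1}g_0\le\frac{\|g_0\|_{\mathcal H}^2}{2\sqrt t}\le\frac1n .
$$
The triangle inequality gives $\sqrt{Q(\gamma^*)}\le|y-g_0|+n^{-1/2}$. Lemma 3(b) applies to $g_0$ with $r=r_0$, so $Q(\gamma^*)\le|\varepsilon|^2+C\Lambda$.

All eigenvalues of $K$ are at most $n$. By Lemma 1(a), all but $m^d$ of them are at most $nm^{-m/2}$. Taking $m=\kappa\mu_{r_0}$ with a large constant $\kappa$,
$$
L(\gamma^*)\le m^d\log(1+tn^2)+tn^3m^{-m}\le Cr_0\Delta_{r_0}.
$$
Since $J(\hat\gamma)\le J(\gamma^*)$ and $|\varepsilon|^2\ge cn$, we obtain
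$$
n\log\frac{Q(\hat\gamma)}{|\varepsilon|^2}+L(\hat\gamma)\le C\Lambda .
$$

Both $Q(\hat\gamma)$ and $|\varepsilon|^2$ lie in $[cn,Cn]$. By the mean value theorem, the first term equals $\theta\,(Q(\hat\gamma)-|\varepsilon|^2)$ for some $\theta\in[c,C]$. Let $r$ be the least positive integer with $L(\hat\gamma)\le r^{d+1}\log n$. Then $r\le\bar r$, and (1) and (6) give
$$
c\,n\mathcal R(\hat\gamma)+L(\hat\gamma)\le C\Lambda+C\Delta_r .
$$
By (3), $\Delta_r\le Cr^d(\log n)^{d+1}$. If $r\ge C''(\log n)^d$ with $C''$ large, minimality gives $L(\hat\gamma)>(r/2)^{d+1}\log n$, so the term $C\Delta_r$ is at most $L(\hat\gamma)/2$. Otherwise, $\Delta_r\le C(\log n)^{d^2+d+1}$. This proves (12). Note also that $r^{d+1}\log n\le C(L(\hat\gamma)+\log n)$.

**Parts 1 and 2.** By the theorems of Jackson and Bernstein [19], polynomials of degree less than $r_0$ approximate a $C^s$ function uniformly on the cube to within $Cr_0^{-s}$ times its Hölder norm, and an analytic function to within $Ce^{-cr_0}$. Apply these theorems to $e^{|x|^2/(2\ell^2)}f$ to obtain $g_0$.

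In part 1, take $r_0=\lceil\rho_n\rceil$. Then $\mu_{r_0}\le C\rho_n$ and
$$
\Lambda\le C\rho_n^{d+1}\log n=Cn\rho_n^{-2s}.
$$
Thus (12) gives the bound on $\mathcal R(\hat\gamma)$, together with $r\le C\rho_n$. Lemma 7 and (3) give $N(\hat\gamma)\le C\rho_n^d$.

In part 2, take $r_0=\lceil C\log n\rceil$, so that $n\eta^2\le1$. Then $\Lambda$, $r$ and $\mu_r$ are all bounded by powers of $\log n$. Conclude by (12) and Lemma 7.

**Part 3.** For $p\ge1$, let $\mathcal C_p$ consist of the clipped linear combinations of $\phi_0$ and at most $p$ other basis functions. This class depends only on the inputs. By (F1), it is covered by $n^{C_2p}$ balls of radius $1/n$ in $L^2(P)$, for some $C_2\ge1$.

Put $D=2C_2p\log n$. The standard bump construction with the Varshamov–Gilbert bound [13, Chapter 2] gives at least $e^D$ functions in the unit ball of $C^s$, at mutual $L^2$ distance at least $4c_0D^{-s/d}$. Suppose $c_0D^{-s/d}\ge1/n$, which holds for both choices of $p$ below. Each covering ball is at distance less than $c_0D^{-s/d}$ from at most one of these functions. So, whatever the inputs, at most $e^{D/2}$ of the functions are that close to $\mathcal C_p$.

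The law of the inputs does not depend on $f$. Averaging over the functions, we find one, $f$, with
$$
\mathbb P\big(\operatorname{dist}_{L^2(P)}(f,\mathcal C_p)<c_0D^{-s/d}\big)\le e^{-D/2}\le1/n . \tag{13}
$$

First take $p=\lceil C\rho_n^d\rceil$, with $C$ from part 1. Then $[f_{\hat\gamma}]\in\mathcal C_p$, and (13) gives the lower bound on $\mathcal R(\hat\gamma)$.

Next take $p=\lceil c\rho_n^d/\log n\rceil$, with $c$ so small that $c_0^2D^{-2s/d}$ exceeds the error bound in part 1. For the corresponding $f$, (13) forces $[f_{\hat\gamma}]\notin\mathcal C_p$. Hence $N(\hat\gamma)>p$. ∎
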